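\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fJ}{\mathcal{J}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fW}{\mathcal{W}}
\newcommand{\fX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{An Averaging Proof of the Approximation Theorem\\ for the Newton Informed Neural Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple solutions of a nonlinear elliptic equation can be computed by iterating a neural operator that has learned one Newton step. Hao, Liu and Yang bound the error of a shallow DeepONet for this step by $C_1m^{-1/n}+C_2(\epsilon+p^{-2/d})$, using two quantitative approximation theorems for neural networks. We give a short proof that uses neither. The network imitates a convex combination of finitely many exact Newton steps, with explicit polynomial weights. Beyond calculus and Parseval's identity, only Sobolev extension and embedding are needed. The proof also removes the dependence of $C_2$ on the trunk width $p$ when $d\le 8$, and in every dimension when the Newton steps are uniformly bounded.
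\end{abstract}

\section{Introduction}

Many models of pattern formation lead to nonlinear partial differential equations (PDEs) with more than one solution. A basic example is
\begin{equation}\label{nonlinear}
\begin{cases}
\fL u=f(u) & \text{in }\Omega,\\
u=0 & \text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\sR^d$ is a bounded domain and $\fL$ is a linear elliptic operator of second order. The Newton informed neural operator of Hao, Liu and Yang \cite{hly} is a DeepONet trained to reproduce the Newton step $u\mapsto\fG(u)$ of Eq.~\eqref{nonlinear}. Their main theorem \cite[Theorem 1]{hly} estimates how well such a network can approximate $\fG$.

In this paper, we prove that theorem by averaging. We choose admissible inputs $u_l$ and use
\[
\fG(u)\approx\sum_l\Phi_l(z(u))\,\fG(u_l),\qquad \Phi_l\ge0,\qquad\sum_l\Phi_l=1,
\]
where $z(u)$ consists of $n$ coordinates of $u$ and the $\Phi_l$ are polynomials. Each of the finitely many functions $\fG(u_l)$ is then replaced by a polynomial in $x$. Since the weights sum to one, these errors do not accumulate. The result is a polynomial in $(z,x)$, and difference quotients of the activation turn it into a DeepONet with as small an extra error as we wish.

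Section~\ref{back} describes the original proof and the sources of the ideas used here. Section~\ref{nino} gives the assumptions and the theorem. The complete proof is in Appendix~\ref{proofs}.

\section{Background and Related Works}\label{back}

\subsection{The original proof}

After a Lipschitz estimate for $\fG$, the argument in \cite{hly} expands $\fG(u)$ in $p$ trunk neurons by Mhaskar's theorem \cite{mhaskar96}, in the form that supplies bounded linear coefficient functionals $c_k$. It replaces $u$ by a finite-dimensional approximation $\fP u$. It then applies a second rate theorem \cite{poggio} to each of the $p$ functions $c_k[\fG(\fP u)]$ and adds the errors. Both quoted theorems rest on multivariate Jackson-type theorems. For a general smooth non-polynomial activation, their usual proofs also need a point where no derivative vanishes, which is obtained by Baire category (see \cite{pinkus}).

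The proof below quotes no approximation theorem and has no coefficient functionals or category argument. It evaluates $\fG$ only at admissible inputs. Hence we need not know that the Newton system is solvable at $\fP u$, and no Lipschitz function has to be extended.

\subsection{Related works}

\paragraph{Function approximation.} Producing monomials by differentiating a neuron with respect to its weights is the method of Leshno, Lin, Pinkus and Schocken \cite{leshno}. The neuron count in Lemma~\ref{neurons} is Mhaskar's \cite{mhaskar96}. The weights in Lemma~\ref{weights} are samples of the Fej\'er--Korovkin kernel \cite{korovkin}. Discrete positive operators of this kind appear in Bojanic and Shisha \cite{bs}, and positive kernels in several variables in Newman and Shapiro \cite{ns}. Lemma~\ref{cheb} is the standard truncation of a Chebyshev series. None of these ingredients is new, and we prove each in the form we need.

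\paragraph{Operator approximation.} Branch--trunk networks were introduced by Chen and Chen \cite{chen} and developed into DeepONet in \cite{lu}. Mhaskar and Hahm \cite{mh} obtained rates for nonlinear functionals, and rates for operators are given in \cite{lmk,mhaskar22,ssz,liushen}. Of these, \cite{mhaskar22} is closest to our argument: it approximates each output coordinate by a polynomial, and also mentions looking up precomputed values of the operator. Averaging sampled values with a partition of unity goes back to Schauder \cite{schauder}. Oliveira and Pestov \cite{op} use it for a qualitative theorem on neural operators. Our contribution is to take the partition to be polynomial, so that this one average yields the bound of \cite{hly}.

\section{Newton Informed Neural Operator}\label{nino}

\subsection{Review of the Newton step}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $H^2(\Omega)$. The linearization of Eq.~\eqref{nonlinear} at $u$ and the Newton step are
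\begin{equation}\label{newton}
\fJ_u:=\fL-f'(u):H^2(\Omega)\cap H_0^1(\Omega)\to L^2(\Omega),\qquad
\fG(u):=\fJ_u^{-1}\bigl(f(u)-\fL u\bigr).
\end{equation}
The step is written with the opposite sign in \cite{hly}, which makes no difference below.

\subsection{Neural operator structure and the approximation theorem}

Fix an activation $\sigma\in C^\infty(\sR)$ that is not a polynomial. The class $\Xi_p$ of shallow DeepONets with branch width $m$ and trunk width $p$ consists of the maps
\[
\fO(u)(x)=\sum_{i=1}^pA_i\,\sigma(\fW_iu+b_i)\,\sigma(w_i\cdot x+\zeta_i),
\]
where $\fW_i:H^2(\Omega)\to\sR^m$ is bounded and linear, $b_i\in\sR^m$, $A_i\in\sR^{1\times m}$, $w_i\in\sR^d$ and $\zeta_i\in\sR$. The inputs range over a nonempty set $\fX\subset H^2(\Omega)$.

\begin{assump}\label{ass}
\textbf{(i):} There are $R,K>0$ such that, for every $u\in\fX$, we have $\|u\|\le R$ and $\fJ_u$ has an inverse of norm at most $K$.

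\textbf{(ii):} $\|f\|_{W^{2,\infty}(\sR)}\le F$.

\textbf{(iii):} $\partial\Omega$ is of class $C^2$, and $\fL$ has coefficients in $C^1(\overline\Omega)$.

\textbf{(iv):} For some $\epsilon>0$ and some bounded linear operator $\fP$ with values in an $n$-dimensional space $E\subset H^2(\Omega)$, every $u\in\fX$ satisfies $\|u-\fP u\|\le\epsilon$.
\end{assump}

\begin{rmk}\label{rmass}
Conditions (ii)--(iv) are those of \cite{hly}. There, condition (i) asks that $f'(u)$ avoid the eigenvalues of $\fL$. Remark~1 of \cite{hly} explains it as confining $u$ to a local region where the Newton system is uniquely solvable, and Step~2 of the proof uses one stability constant on that region. Our (i) writes this out. For compact $\fX$ it follows from invertibility of each $\fJ_u$, since $u\mapsto\fJ_u$ is norm continuous by Eq.~\eqref{product} below.

Neither bound in (i) can simply be dropped. Take $\Omega=(0,\pi)$, $\fL=-\partial_x^2$ and $\sigma=\tanh$, so that every network is a bounded map.
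\begin{itemize}
\item If $f=0$ and $\fX=\operatorname{span}\{\sin x\}$, then $\fG(u)=-u$.
\item If $f=\sin$ and $\fX$ consists of the constants $t\in(0,1]$, then $\int_0^\pi\fG(t)\sin x\,dx=2\cot(t/2)$.
\end{itemize}
In both examples $f'(u)$ avoids the eigenvalues and (ii)--(iv) hold, but $\fG$ is unbounded, so every network has infinite uniform error.
\end{rmk}

\begin{thm}\label{main}
Under Assumption~\ref{ass}, for all $m,p\ge1$ there is $\fO\in\Xi_p$ such that
\begin{equation}\label{bound}
\sup_{u\in\fX}\|\fO(u)-\fG(u)\|_{L^2(\Omega)}\le C_1m^{-1/n}+C_2\bigl(\epsilon+p^{-2/d}\bigr),
\end{equation}
where $C_1=C\sqrt n$ and $C_2$ is as follows.
\begin{itemize}
\item[(a)] If $d\le8$, or if $\sup_{u\in\fX}\|\fG(u)\|_{L^\infty}<\infty$, then $C_2=C$.
\item[(b)] Otherwise $C_2=Cp^{2/d}$, and the error is also at most $C(\sqrt n\,m^{-1/n}+\epsilon)^{4/(d-4)}+Cp^{-2/d}$.
\end{itemize}
The constant $C$ is independent of $m$, $n$, $p$, $\epsilon$ and $\sigma$.
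\end{thm}

\begin{rmk}
Theorem~1 of \cite{hly} is Eq.~\eqref{bound} with $C_1$ independent of $m,\epsilon,p$ and with $C_2$ allowed to depend on $p$. It is therefore recovered in every dimension, and its requirement that the input and output sets coincide is not needed.

Taken literally, an arbitrary dependence of $C_2$ on $p$ lets the zero network satisfy Eq.~\eqref{bound} whenever $\fG(\fX)$ is bounded. The substance of Theorem~\ref{main} thus lies in (a) and in the second bound of (b). Our proof gives the conclusion of (a) whenever $\fG$ is Lipschitz. This is the property on which the original proof rests, and it is derived there by treating the Newton step as a bounded function.
\end{rmk}

\section{Conclusion}

The approximation theorem for the Newton informed neural operator follows from averaging exact Newton steps with nonnegative polynomial weights. Positivity keeps the branch and trunk errors separate, which shortens the proof and gives constants independent of both widths. The PDE enters only through Lemma~\ref{stable}, so the argument applies to any operator with the two properties stated there. Like the original theorem, ours controls the number of neurons and not the size of the parameters.

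\appendix

\section{Supplemental Material: Proofs}\label{proofs}

\subsection{Preliminaries}

Let $\Pi_k^D$ be the space of real polynomials in $D$ variables of degree less than $k$ in each variable. We quote two facts about a bounded $C^2$ domain \cite[Theorems 7.25 and 7.26]{gt}.
\begin{itemize}
\item \emph{Extension.} If an open cube $Q$ contains $\overline\Omega$, then each $v\in H^2(\Omega)$ extends to $\tilde v\in H^2(\sR^d)$ vanishing outside $Q$, with $\|\tilde v\|_{H^2(\sR^d)}\le C\|v\|$.
\item \emph{Embedding.} If $2\le s<\infty$ and $s(d-4)\le2d$, then $\|v\|_{L^s(\Omega)}\le C\|v\|$.
\end{itemize}
Put $\alpha=1$ in case (a) of Theorem~\ref{main}, and $\alpha=4/(d-4)<1$ in case (b). As in \cite{hly}, we begin by subtracting two Newton systems.

\begin{lem}\label{stable}
There are constants $M,\Lambda$ such that $\|\fG(u)\|\le M$ and $\|\fG(u)-\fG(v)\|_{L^2}\le\Lambda\|u-v\|^\alpha$ for all $u,v\in\fX$.
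\end{lem}

\begin{proof}
The first bound follows from (i), (ii) and the boundedness of $\fL:H^2\to L^2$. By Eq.~\eqref{newton},
\[
\fJ_u\bigl(\fG(u)-\fG(v)\bigr)=\bigl[f(u)-f(v)-\fL(u-v)\bigr]+\bigl(f'(u)-f'(v)\bigr)\fG(v).
\]
By (i), it suffices to bound the right side in $L^2$. The bracket has norm at most $C\|u-v\|\le C(2R)^{1-\alpha}\|u-v\|^\alpha$. If the Newton steps are bounded in $L^\infty$, the last term has norm at most $C\|u-v\|$. Otherwise, let $\gamma=1$ for $d\le8$ and $\gamma=4/(d-4)$ for $d>8$. We have $|f'(u)-f'(v)|\le2F|u-v|^\gamma$ pointwise. H\"older's inequality and the embedding with $s=2+2\gamma$ give, for $g\in H^2(\Omega)$,
\begin{equation}\label{product}
\bigl\|(f'(u)-f'(v))g\bigr\|_{L^2}\le2F\|u-v\|_{L^s}^\gamma\|g\|_{L^s}\le C\|u-v\|^\gamma\|g\|.
\end{equation}
Take $g=\fG(v)$, and note that $\gamma=\alpha$ in this case.
\end{proof}

\begin{lem}\label{weights}
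For $n,k\ge1$ there are finitely many points $t_l\in[-1,1]^n$ and polynomials $\Phi_l\in\Pi_k^n$ such that, for $z\in[-1,1]^n$,
\[
\Phi_l(z)\ge0,\qquad\sum_l\Phi_l(z)=1,\qquad\sum_l\Phi_l(z)\,|z-t_l|^2\le\frac{\pi^2n}{(k+1)^2}.
\]
\end{lem}

\begin{proof}
By taking tensor products, it suffices to treat $n=1$. Let $N=k+1$, and let $a_j=c\sin(\pi j/N)$ for $0\le j\le N$, with $c$ chosen so that $N\sum_ja_j^2=1$. Set $S(\theta)=\sum_{j=1}^ka_je^{ij\theta}$ and $\theta_l=2\pi l/N$ for $1\le l\le N$. Orthogonality of the roots of unity gives
\[
\sum_{l=1}^N\Bigl|\sum_{j=1}^Nc_je^{ij(\theta-\theta_l)}\Bigr|^2=N\sum_{j=1}^N|c_j|^2
\]
for any coefficients $c_j$. We apply this to $S(\theta)$ and to $(1-e^{i\theta})S(\theta)$. Since $a_0=a_N=0$ and $a_{j-1}+a_{j+1}=2\cos(\pi/N)a_j$, we obtain $\sum_l|S(\theta-\theta_l)|^2=1$ and
\begin{align*}
\sum_l|e^{i\theta}-e^{i\theta_l}|^2\,|S(\theta-\theta_l)|^2
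&=N\sum_{j=1}^N(a_j-a_{j-1})^2\\
&=N\sum_{j=1}^ka_j(2a_j-a_{j-1}-a_{j+1})=2-2\cos\frac\pi N\le\frac{\pi^2}{N^2}.
\end{align*}
Define $t_l=\cos\theta_l$ and
\[
\Phi_l(\cos\theta)=\tfrac12\bigl(|S(\theta-\theta_l)|^2+|S(-\theta-\theta_l)|^2\bigr).
\]
The right side is an even trigonometric polynomial of degree less than $k$, so $\Phi_l\in\Pi_k^1$. The claims follow because $|\cos\theta-t_l|\le|e^{\pm i\theta}-e^{i\theta_l}|$.
\end{proof}

\begin{lem}\label{cheb}
For $v\in H^2(\Omega)$ and $r\ge1$ there is $q\in\Pi_r^d$ with $\|v-q\|_{L^2(\Omega)}\le C_\Omega r^{-2}\|v\|$.
\end{lem}

\begin{proof}
Extend $v$ using a cube $Q=(-\rho/2,\rho/2)^d$, and put $V(\theta)=\tilde v(\rho\cos\theta)$, with the cosine taken coordinatewise. On the support of $V$ every $|\sin\theta_i|$ is at least $1/2$. The chain rule and a change of variables therefore give $\|V\|_{H^2(\mathbb T^d)}\le C\|v\|$. As $V$ is even in each variable, its Fourier sum over the frequencies with $\max_i|\nu_i|<r$ equals $q(\rho\cos\theta)$ for some $q\in\Pi_r^d$. By Parseval's identity, the remainder has $L^2$ norm at most $r^{-2}\|\Delta V\|_{L^2(\mathbb T^d)}$. The Jacobian of $x=\rho\cos\theta$ is at most $\rho^d$ in absolute value, so changing back to $x$ proves the lemma.
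\end{proof}

\begin{lem}\label{neurons}
For $D,k\ge1$ there is $\beta\in\sR$ such that every $q\in\Pi_k^D$ is the locally uniform limit, as $h\to0$, of linear combinations $q^h$ of the $k^D$ neurons
\[
z\mapsto\sigma(h\nu\cdot z+\beta),\qquad\nu\in\{0,\dots,k-1\}^D.
\]
\end{lem}

\begin{proof}
Since $\sigma$ is not a polynomial, $\sigma^{(Dk)}$ has no zero on some open interval. By Rolle's theorem, each lower derivative has finitely many zeros there. Choose $\beta$ with $\sigma^{(j)}(\beta)\ne0$ for $0\le j\le Dk$. Let $z^\mu=z_{i_1}\cdots z_{i_j}$ be a monomial in $\Pi_k^D$. Applying the fundamental theorem of calculus $j$ times gives
\[
h^{-j}\sum_{0\le\nu\le\mu}(-1)^{j-|\nu|}\binom\mu\nu\sigma(h\nu\cdot z+\beta)
=z^\mu\int_{[0,1]^j}\sigma^{(j)}\bigl(\beta+h(s_1z_{i_1}+\dots+s_jz_{i_j})\bigr)\,ds,
\]
where both sides are $\sigma(\beta)$ if $j=0$. The right side tends to $\sigma^{(j)}(\beta)z^\mu$ locally uniformly. Divide by $\sigma^{(j)}(\beta)$ and take linear combinations.
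\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Let $k=\lfloor m^{1/n}\rfloor$ and $r=\lfloor p^{1/d}\rfloor$, so that $k+1\ge m^{1/n}$ and $r\ge p^{1/d}/2$.

\medskip\noindent\textbf{Step 1:} We choose the sample inputs.

Let $e_1,\dots,e_n$ be an orthonormal basis of $E$, and put $z(u)=R^{-1}(\langle u,e_i\rangle)_{i=1}^n$. For $u\in\fX$ this vector lies in $[-1,1]^n$. Take $t_l$ and $\Phi_l$ from Lemma~\ref{weights}, set $y_l=R\sum_it_{l,i}e_i$, and pick $u_l\in\fX$ with
\[
\|u_l-y_l\|\le\dist(y_l,\fX)+\epsilon.
\]
Every $u\in\fX$ has $\dist(u,E)\le\epsilon$ by (iv). The triangle inequality and Pythagoras' theorem give
\[
\|u-u_l\|\le2\|u-y_l\|+\epsilon,\qquad\|u-y_l\|^2\le\epsilon^2+R^2|z(u)-t_l|^2.
\]
Also $\|u-u_l\|\le2R$. By Lemma~\ref{weights} and the Cauchy--Schwarz inequality,
\begin{equation}\label{mean}
\sum_l\Phi_l(z(u))\,\|u-u_l\|\le\eta:=\min\bigl\{2R,\;3\epsilon+2\pi R\sqrt n\,m^{-1/n}\bigr\}.
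\end{equation}

\medskip\noindent\textbf{Step 2:} We average the Newton steps at the samples.

By Lemmas~\ref{stable} and \ref{cheb}, there are $q_l\in\Pi_r^d$ with $\|\fG(u_l)-q_l\|_{L^2}\le4C_\Omega Mp^{-2/d}$. Define
\[
\fT(u)(x)=\sum_l\Phi_l(z(u))\,q_l(x).
\]
The weights are nonnegative and sum to one. Lemma~\ref{stable}, concavity of $t\mapsto t^\alpha$ and Eq.~\eqref{mean} therefore give, for $u\in\fX$,
\begin{align*}
\|\fG(u)-\fT(u)\|_{L^2}
&\le\sum_l\Phi_l(z(u))\bigl(\|\fG(u)-\fG(u_l)\|_{L^2}+\|\fG(u_l)-q_l\|_{L^2}\bigr)\\
&\le\Lambda\eta^\alpha+4C_\Omega Mp^{-2/d}.
\end{align*}

\medskip\noindent\textbf{Step 3:} We pass from $\fT$ to a network.

Apply Lemma~\ref{neurons} to $\Pi_k^n$ and to $\Pi_r^d$, and put
\[
\fO_h(u)(x)=\sum_l\Phi_l^h(z(u))\,q_l^h(x).
\]
All the $q_l^h$ are combinations of the same $r^d\le p$ trunk neurons. After collecting terms, the coefficient of each is a combination of the $k^n\le m$ neurons $\sigma(h\nu\cdot z(u)+\beta)$, and each map $u\mapsto h\nu\cdot z(u)$ is bounded and linear. Giving any unused neurons coefficient zero, we have $\fO_h\in\Xi_p$.

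The sum over $l$ is finite, so $\fO_h\to\fT$ uniformly on $\fX\times\Omega$ as $h\to0$. For small $h$,
\[
\sup_{u\in\fX}\|\fO_h(u)-\fG(u)\|_{L^2}\le\Lambda\eta^\alpha+(4C_\Omega M+1)\,p^{-2/d}.
\]
The bound $\eta\le3\epsilon+2\pi R\sqrt n\,m^{-1/n}$ now gives (a) and the second estimate in (b). The bound $\eta\le2R$ shows that the error is at most a constant $C$, which gives Eq.~\eqref{bound} with $C_2=Cp^{2/d}$ in case (b).
\end{proof}

\end{document}
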